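\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Lq}{L_{\mathrm{queue}}}
\newcommand{\Li}{L_{\mathrm{idle}}}
\newcommand{\Lg}{L_{\mathrm{gap}}}
\newcommand{\cN}{\mathcal{N}}

\title{A $T/\log T$ Dichotomy for the Regulator Mapping of a Closed Queueing Network with Single-Server and Infinite-Server Stations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how the Lipschitz constant of the Alwan--Ata regulator mapping, in the uniform norm on $[0,T]$, grows with $T$. For every fixed, critically loaded network with irreducible routing, the constant for the queue lengths is either bounded or of exact order $T/\log T$. The second case occurs precisely when the routing graph can be placed on a circle in a specified way, which is NP-hard to decide. We also find the leading coefficients for idleness and for differences of idleness between stations.
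\end{abstract}

\section{Introduction}

This paper asks how far the continuity estimate behind the heavy traffic limit theorem of Alwan and Ata \cite{AA} can be improved. In their closed network, jobs alternate between $J$ single-server stations and $K$ infinite-server stations, as ride-hailing drivers alternate between waiting in a region and traveling on a road. The diffusion limit is the image of a Brownian motion under a nonlinear regulator mapping. An error in the input, such as an error in forecast cumulative demand, reaches the queue lengths through this mapping. The Gronwall argument in \cite[Appendix C]{AA} bounds the amplification over $[0,T]$ by a multiple of $e^{2\eta JKT}$, where $\eta$ is the largest infinite-server rate. For open networks of single-server stations, the corresponding constant does not depend on $T$.

We find the true worst-case growth for every fixed network that is critically loaded and has irreducible routing. The Lipschitz constant for the queue lengths is either bounded or of order $T/\log T$, and the routing graph alone decides which. Roughly, it is unbounded when the regions can be placed around a circle so that every trip goes clockwise and at most half way round. In that case, continuous perturbations of demand alone attain the lower bound. For differences of idleness between regions, we obtain the leading coefficient as the value of a periodic scheduling problem. For a cycle of $J\ge2$ regions this also gives the asymptotics of the queue-length constant, namely $2J\eta_{\min}T/\log T$, where $\eta_{\min}$ is the smallest infinite-server rate.

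The mechanism is visible with two regions that send all their jobs to each other. Suppose that one copy of the system has, relative to another, a surplus in the first region and a shortage in the second. Emptying both queues at once sends the surplus and the shortage past each other, and a bounded perturbation can enlarge both by a fixed amount at each exchange. A surplus of size $a$ needs time of order $\log a$ to clear an exponential road. If the next exchange comes much sooner, the stragglers cancel more than was gained. This allows about $T/\log T$ useful exchanges. Most of our work goes into showing that every way of producing unbounded amplification, in every network, contains a circulation of this kind and obeys its speed limit.

\subsection{Literature Review}

The orthant reflection mapping of Harrison and Reiman \cite{HR} is Lipschitz uniformly in the horizon; see Chen and Whitt \cite{CW} and, for recent infinite-dimensional results on open networks, Clarke, Pang, and Wu \cite{CPW}. These estimates use the fact that jobs eventually leave. Dupuis and Ishii \cite{DI}, Dupuis and Ramanan \cite{DR}, and Krej\v{c}\'{\i} and Vladimirov \cite{KV} give geometric sufficient conditions for polyhedral Skorokhod mappings to be Lipschitz. Closed single-server networks are treated by Chen and Mandelbaum \cite{CM}. Infinite-server stations add an integral feedback term. Such terms are usually handled by successive approximation and Gronwall's inequality, as in Reed and Ward \cite{RW} and in \cite{AA}, which is the closest earlier work. We know of no earlier sharp estimate in $T$ for the mapping of \cite{AA}.

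Several of our tools come from elsewhere. Our comparison lemma is in the spirit of Ramasubramanian \cite{Ra}. The difference of two solutions behaves like an asynchronous averaging iteration, and it is classical that such iterations can oscillate; see Lubachevsky and Mitra \cite{LM} and Bertsekas and Tsitsiklis \cite{BT}. Keeping a surplus away from a shortage resembles the problem of keeping two random tokens apart, studied by Coppersmith, Tetali, and Winkler \cite{CTW} and, with a clairvoyant scheduler and one-way edges, by Abrams et al.\ \cite{Ab}. Our graph condition is a variant of the circular colorings of Bokal et al.\ \cite{Bo}, and the cycle-ratio description of an optimal periodic schedule goes back to Reiter \cite{Re}.

Section~\ref{s:model} recalls the mapping, and Section~\ref{s:main} states the results. Section~\ref{s:aux} studies the difference of two solutions. Section~\ref{s:bounds} proves the matching bounds. Appendices~\ref{a:band}--\ref{a:misc} contain the deferred proofs.

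\medskip
\noindent\textbf{Notation and Technical Preliminaries.} We write $[k]=\{1,\dots,k\}$. Paths are right continuous with left limits, $\|x\|_T=\max_l\sup_{t\le T}|x_l(t)|$, and $(a*b)(t)=\int_0^ta(t-s)b(s)\,ds$. Logarithms are natural. Unless stated otherwise, $C$ is a positive constant that depends only on the network and may change from line to line.

\section{Queueing Network Model}\label{s:model}

\subsection{Model Primitives}

We call the single-server stations \emph{regions} and index them by $i,j\in[J]$. We call the infinite-server stations \emph{roads} and index them by $k\in[K]$. A \emph{node} is a region or a road. The service rates are $\mu_j>0$ and $\eta_k>0$, with $\eta=\max_k\eta_k$ and $\eta_{\min}=\min_k\eta_k$. The stochastic matrix $P=(p_{jk})$ routes jobs from regions to roads, and the stochastic matrix $Q=(q_{kj})$ routes them back. Put
\[
\nu_k=\sum_j\mu_jp_{jk},\qquad \lambda_{ij}=\mu_i(PQ)_{ij}.
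\]
An ordered pair $(i,j)$ with $\lambda_{ij}>0$ is a \emph{trip}; we allow $i=j$. The trip \emph{uses} road $k$ if $p_{ik}q_{kj}>0$. The \emph{routing graph} is the directed graph of trips.

\begin{assumption}\label{as}
The matrix $PQ$ is irreducible, every $\nu_k$ is positive, $\sum_i\lambda_{ij}=\mu_j$ for all $j$, and $\sum_k\nu_k/\eta_k=1$.
\end{assumption}

The last two conditions are the critical loading conditions of \cite{AA}. Assumption~\ref{as} is in force throughout.

\subsection{State Dynamics}

An \emph{input} is a path $(\xi,\zeta)$ in $\mathbb{R}^{J+K}$ with $\xi(0)\ge0$. Its \emph{output} $(x,u,y)$ solves
\begin{align}
x_j(t)&=\xi_j(t)+\sum_kq_{kj}\eta_k\int_0^ty_k(s)\,ds+\mu_ju_j(t)\ \ge\ 0,\label{e:x}\\
y_k(t)&=\zeta_k(t)-\eta_k\int_0^ty_k(s)\,ds-\sum_jp_{jk}\mu_ju_j(t),\label{e:y}
\end{align}
where $u_j$ is nondecreasing, $u_j(0)=0$, and $\int \mathbf 1_{\{x_j>0\}}\,du_j=0$. Every input has exactly one output \cite[Lemma 1 and the proof of Proposition 1]{AA}. Here $x$ represents the single-server queue lengths, $u$ the idleness, and $y$ the centered road populations. The mapping is positively homogeneous.

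We consider two notions of an \emph{admissible pair} of inputs $(\xi,\zeta)$, $(\tilde\xi,\tilde\zeta)$ on $[0,T]$, each with its own constant $\Gamma$.
\begin{itemize}
\item[(I)] \emph{General inputs:} $\|(\xi,\zeta)-(\tilde\xi,\tilde\zeta)\|_T\le1$. Here $\Gamma=J+K$.
\item[(II)] \emph{Demand inputs:} $\zeta=-P^{\top}\xi$, $\tilde\zeta=-P^{\top}\tilde\xi$, $\xi(0)=\tilde\xi(0)=0$, and $\|\xi-\tilde\xi\|_T\le1$. Here $\Gamma=2J$.
\end{itemize}
In class (II), $-\xi_j$ is the cumulative excess demand in region $j$. These inputs satisfy the conservation condition $\sum_j\xi_j+\sum_k\zeta_k=0$ of \cite{AA}. Fix either class. Taking suprema over its admissible pairs, define
\begin{gather*}
\Lq(T)=\sup\|x-\tilde x\|_T,\qquad \Li(T)=\sup\|u-\tilde u\|_T,\\
\Lg(T)=\sup\max_{i,j}\|(u_i-u_j)-(\tilde u_i-\tilde u_j)\|_T.
\end{gather*}

\section{Ring Layouts and Main Result}\label{s:main}

Given $\theta:[J]\to\mathbb{R}/2\mathbb{Z}$, the \emph{length} of a trip $(i,j)$ is the representative $d_{ij}\in[0,2)$ of $\theta_j-\theta_i$.

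\begin{definition}\label{d:ring}
A \emph{ring layout} is a nonconstant map $\theta:[J]\to\mathbb{R}/2\mathbb{Z}$ such that (i) every trip has length at most $1$, and (ii) no region is an endpoint of both a trip of length $0$ and a trip of length $1$.
\end{definition}

This definition suffices for the dichotomy. To state the leading coefficient, we attach two numbers to a ring layout. The first is its \emph{flux} $\Phi(\theta)=\sum_{i,j}\lambda_{ij}d_{ij}$. Some cycle has positive length, and hence length at least $2$, so $\Phi(\theta)\ge1/C$.

The second number measures how fast the layout can be operated. A \emph{cluster} is a strongly connected component $S$ of the graph of zero-length trips that contains at least one trip. A trip is \emph{internal} if both its ends lie in one cluster. Let $K_S$ be the set of roads used by trips within $S$. Let $\gamma_S$ be the unique $\gamma\in(0,\min_{k\in K_S}\eta_k)$ for which
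\begin{equation}\label{e:gamma}
\Big(\sum_{k\in K_S}p_{ik}q_{kj}\frac{\eta_k}{\eta_k-\gamma}\Big)_{i,j\in S}
\end{equation}
has spectral radius one. It exists because the radius is below one at $\gamma=0$, as $S\ne[J]$, and increases continuously to infinity. Set $\ell_{ij}=1/\gamma_S$ for a trip within $S$. For any other trip, let $\ell_{ij}$ be the largest value of $1/\eta_k$ over the roads it uses. Let $\rho(\theta)$ be the least $\rho$ for which there are real numbers $\alpha_j,\beta_j$ satisfying, for every trip $(i,j)$,
\begin{equation}\label{e:LP}
\alpha_j\le\beta_j,\qquad \alpha_i\le\alpha_j+\rho d_{ij},\qquad \beta_i\le\beta_j+\rho d_{ij},\qquad \ell_{ij}\le\beta_j-\alpha_i+\rho d_{ij}\le\rho .
\end{equation}
This linear program is feasible. Indeed, put $\beta_j=-\alpha_j=\max\ell_{i'j'}$ at the endpoints of zero-length trips and $\alpha_j=\beta_j=0$ elsewhere. By Definition~\ref{d:ring}(ii), all large $\rho$ then work. Also $\rho(\theta)\ge1/\eta_{\min}$. Define
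\[
\Lambda=\inf\{\Phi(\theta)\rho(\theta):\theta\text{ is a ring layout}\}\in(0,\infty],
\]
so that $\Lambda=\infty$ exactly when there is no ring layout.

\begin{theorem}\label{t:main}
Under Assumption~\ref{as}, the following hold for each of the classes (I) and (II) as $T\to\infty$.
\begin{itemize}
\item[(a)] $\Li(T)=\Gamma T+O(1)$.
\item[(b)] If there is no ring layout, then $\Lq$ and $\Lg$ are bounded.
\item[(c)] If there is a ring layout, then
\[
\Lq(T)=\Theta\Big(\frac{T}{\log T}\Big)\qquad\text{and}\qquad \Lg(T)\sim\frac{2\Gamma}{\Lambda}\,\frac{T}{\log T}.
\]
\end{itemize}
The upper bounds on $\Lq(T)$ also hold for $\sup\|y-\tilde y\|_T$. All these suprema are unchanged if the inputs are required to be continuous and piecewise linear.
\end{theorem}

We identify the leading coefficient of $\Lq$ only for cyclic networks, in part (a) of the next result.

\begin{corollary}\label{c:ex}
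Under Assumption~\ref{as}, the following hold for both classes.
\begin{itemize}
\item[(a)] If $J=K\ge2$ and $p_{jj}=q_{j,j+1}=1$, with indices modulo $J$, then $\Lq(T)\sim2J\eta_{\min}T/\log T$.
\item[(b)] If the reverse of every trip is a trip, then $\Lq$ is unbounded if and only if the routing graph is bipartite. In particular, it is bounded when $K=1$.
\item[(c)] For networks with rational data, deciding whether $\Lq$ is unbounded is NP-hard.
\end{itemize}
\end{corollary}

Second-order changes in demand enter the limit equations as drifts; see \cite{AA,AAZ}. Brownian noise does not remove the amplification of such changes.

\begin{corollary}\label{c:diff}
Let Assumption~\ref{as} hold, and let the input $(\xi^*,\zeta^*)$ be a Brownian motion with an integrable initial state. For a deterministic, continuous, piecewise linear $z$ with $z(0)=0$, let $Q^z$ be the $x$-component of the output of $(\xi^*-z,\zeta^*+P^\top z)$. Then
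\[
\sup_{\|z-\tilde z\|_T>0}\frac{\|\E Q^z-\E Q^{\tilde z}\|_T}{\|z-\tilde z\|_T}
\]
is $\Theta(T/\log T)$ if there is a ring layout, and is bounded otherwise.
\end{corollary}

\section{Auxiliary Results}\label{s:aux}

This section rewrites the difference of two outputs as an averaging system. Define a matrix $W$ on the nodes by $W_{jk}=\nu_kq_{kj}/\mu_j$ from region $j$ to road $k$, by $W_{ki}=\mu_ip_{ik}/\nu_k$ from road $k$ to region $i$, and by zero otherwise. It is stochastic and irreducible, with invariant measure $(\mu,\nu)$. Put
\[
\kappa_k(t)=\eta_ke^{-\eta_kt},\qquad r_{ji}=\sum_kW_{jk}W_{ki}\kappa_k,\qquad R_{ji}=\int_0^\infty r_{ji}(t)\,dt=\frac{\lambda_{ij}}{\mu_j}.
\]
For an admissible pair, let $(\delta\xi,\delta\zeta)=(\xi-\tilde\xi,\zeta-\tilde\zeta)$ and
\[
U=u-\tilde u,\qquad V_k=\kappa_k*\sum_iW_{ki}U_i,\qquad Z=(U,V).
\]
Let $M(t)$ and $m(t)$ be the largest and smallest coordinates of $Z(t)$. We have $Z(0)=0$ and $V_k'=\eta_k((WZ)_k-V_k)$ almost everywhere. Solving (\ref{e:y}) gives $\eta_k\int_0^\cdot y_k=\kappa_k*(\zeta_k-\sum_ip_{ik}\mu_iu_i)$, so (\ref{e:x}) becomes
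\begin{equation}\label{e:volt}
x_j=\xi_j+\sum_kq_{kj}\,\kappa_k*\zeta_k+\mu_j\Big(u_j-\sum_ir_{ji}*u_i\Big).
\end{equation}
With $e_j=-\mu_j^{-1}(\delta\xi_j+\sum_kq_{kj}\kappa_k*\delta\zeta_k)$, we obtain
\begin{equation}\label{e:diff}
\begin{aligned}
x_j-\tilde x_j&=\mu_j\big(U_j-(WZ)_j-e_j\big),\\
y_k-\tilde y_k&=\nu_k\big(V_k-(WZ)_k\big)+\delta\zeta_k-\kappa_k*\delta\zeta_k.
\end{aligned}
\end{equation}
Moreover $|e_j|\le g_j$, where $\mu_jg_j=1+\sum_kq_{kj}$ in class (I) and $\mu_jg_j=1+\sum_i(PQ)_{ij}$ in class (II). In both classes, $\sum_j\mu_jg_j=\Gamma$.

We set $g_k=0$ on roads. For a proper subset $S$ of the nodes, $\chi^S$ denotes the solution of $\chi=W\chi+g$ on $S$ with $\chi=0$ off $S$. It satisfies $0\le\chi^S\le C$. Exchanging the two inputs replaces $Z$ by $-Z$, so each statement below has a mirror image.

For a sign $\sigma\in\{+,-\}$, a time $t>0$ is a \emph{$\sigma$-record} of region $j$ if $\sigma U_j(t)>\sigma U_j(s)$ for all $s<t$ close enough to $t$.

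\begin{lemma}\label{l:rec}
At a $\sigma$-record $t$ of $j$, we have $\sigma U_j(t)\le\sigma(WZ)_j(t)+g_j$.
\end{lemma}
\begin{proof}
Take $\sigma=+$. By (\ref{e:diff}), the inequality holds whenever $x_j=0$. This covers the case where $u_j$ jumps at $t$. Otherwise, since $u_j(t)>u_j(s)$ for all $s<t$, there are times $s_n\uparrow t$ with $x_j(s_n)=0$. The claim follows because $(WZ)_j$ is continuous and, in this case, $U_j(t)\le U_j(t-)$.
\end{proof}

\begin{lemma}\label{l:comp}
Let $S$ be a set of nodes. Let $\bar Z$ be continuously differentiable and nondecreasing on $[s,t]$, with $Z(s)\le\bar Z(s)$. Suppose that, on $[s,t]$, we have $Z_a\le\bar Z_a$ for $a\notin S$, while
\[
\bar Z_j\ge(W\bar Z)_j+g_j,\qquad \bar Z_k'\ge\eta_k\big((W\bar Z)_k-\bar Z_k\big)
\]
for the regions and roads in $S$. Then $Z\le\bar Z$ on $[s,t]$.
\end{lemma}
\begin{proof}
Let $B=\max_k\sup_{[s,t]}(V_k-\bar Z_k)^+$. If $j\in S$ and $U_j(v)>U_j(s)$, then the first time after $s$ at which $U_j\ge U_j(v)$ is a record. Lemma~\ref{l:rec} gives $U_j(v)\le\bar Z_j(v)+B$. Thus $U_j\le\bar Z_j+B$ on $[s,t]$ for every region. The equation for $V_k$ now gives $B\le(1-e^{-\eta(t-s)})B$, so $B=0$.
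\end{proof}

\begin{corollary}\label{c:growth}
For $s\le t$, we have $M(t)\le M(s)+\Gamma(t-s)+C$. If some region $j$ has $U_j\le M(s)$ throughout $[s,t]$, then $M(t)\le M(s)+C$.
\end{corollary}
\begin{proof}
The vector with entries $g_j$ on regions and $-\Gamma/\eta_k$ on roads is orthogonal to $(\mu,\nu)$. It therefore equals $\chi-W\chi$ for some $\chi\ge0$. For the first claim, apply Lemma~\ref{l:comp} to all nodes with $\bar Z(v)=M(s)+\Gamma(v-s)+\chi$. For the second, let $S$ contain all nodes except $j$, and take $\bar Z=M(s)+\chi^S$.
\end{proof}

Conversely, the times at which regions average can be chosen freely.

\begin{lemma}\label{l:real}
Fix the difference $(\delta\xi,\delta\zeta)$ of an admissible pair, and give each region finitely many \emph{reset} times in $(0,T]$. Let $U_j$ start at zero, stay constant between its resets, and satisfy
\begin{equation}\label{e:reset}
U_j(t)=\sum_i(r_{ji}*U_i)(t)+e_j(t)
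\end{equation}
at each of its resets. Then $U=u-\tilde u$ for some admissible pair with that difference.
\end{lemma}
\begin{proof}
Put $X_j=\mu_j(U_j-\sum_ir_{ji}*U_i-e_j)$, $x=X^+$, and $\tilde x=X^-$. Let $u$ and $\tilde u$ be the positive and negative variations of $U$. Complementarity holds because $X_j=0$ at resets of $j$. Given $(\tilde x,\tilde u)$, equation (\ref{e:volt}) with $\tilde\zeta=-P^\top\tilde\xi$ is a linear Volterra equation of the second kind for $\tilde\xi$, with bounded kernel. Solve it, and put $(\xi,\zeta)=(\tilde\xi+\delta\xi,\tilde\zeta+\delta\zeta)$. Then $(x,u)$ satisfies (\ref{e:volt}) as well. Finally, $\xi(0)=\delta\xi(0)^+$ and $\tilde\xi(0)=\delta\xi(0)^-$, so the pair is admissible.
\end{proof}

Both bounds use the following \emph{backward chain}. Given the past and $j_l=j$, draw a region $j_{l+1}$ and a travel time $Y_l$ with $\Pp(j_{l+1}=i,\,Y_l\in dv)=r_{ji}(v)\,dv$. Thus step $l$ traverses the trip $(j_{l+1},j_l)$ in reverse.

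\begin{lemma}\label{l:wald}
For every integrable stopping time $\tau$ of the backward chain, $\E\sum_{l<\tau}g_{j_l}$ differs by at most $C$ from $\Gamma\,\E\sum_{l<\tau}Y_l$. For every ring layout $\theta$, it also differs by at most $C$ from $\Gamma\Phi(\theta)^{-1}\E\sum_{l<\tau}d_{j_{l+1}j_l}$.
\end{lemma}
\begin{proof}
In each case, the difference of the $l$th terms has conditional mean $F(j_l)$, where $|F|\le C$ and $\sum_j\mu_jF(j)=0$. Hence $F=\chi-R\chi$ with $|\chi|\le C$. By optional stopping, the expected sum is $\E[\chi(j_0)-\chi(j_\tau)]$.
\end{proof}

The main estimate says that $M$ can rise only slowly while $M-m$ is large. Call $[t_0,t_1]\subseteq[0,T]$ an \emph{$(N,A)$-band} if there are numbers $\bar M$ and $\bar m$, with $\bar M-\bar m=A$, such that
\[
\bar M-2N\le M\le\bar M\quad\text{and}\quad\bar m\le m\le\bar m+2N\quad\text{on }[t_0,t_1].
\]

\begin{proposition}\label{p:band}
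There is a constant $C_*$, depending only on the network, with the following property. For all $N,\ep>0$ there is an $A_0$ such that, for every $T$ and every admissible pair, each $(N,A)$-band with $A\ge A_0$ satisfies
\[
M(t_1)-M(t_0)\le C_*+(1+\ep)\,\frac{\Gamma}{\Lambda}\,\frac{t_1-t_0}{\log A}.
\]
The last term is zero when $\Lambda=\infty$.
\end{proposition}
\begin{proof}
The proof occupies Appendix~\ref{a:band}.
\end{proof}

\begin{lemma}\label{l:cont}
Restricting to continuous piecewise linear inputs does not change the suprema in Theorem~\ref{t:main}.
\end{lemma}
\begin{proof}
This is shown in Appendix~\ref{a:misc}.
\end{proof}

\section{Main Growth Results}\label{s:bounds}

We first bound the spread $M-m$ from above, and then construct inputs that attain the bound.

\subsection{Upper Bound on the Spread}

\begin{lemma}\label{l:up}
Uniformly over admissible pairs, $\|M-m\|_T\le C$ if $\Lambda=\infty$, and $\|M-m\|_T\le(2\Gamma/\Lambda+o(1))\,T/\log T$ otherwise.
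\end{lemma}
\begin{proof}
Fix $N$ and $\ep$. Let $T_a$ be the first time at which $M-m\ge a$. Suppose that $a>\max(2N,A_0)$ and $t_1=T_a\le T$. Let $t_0$ be the smallest time such that
\[
M\ge M(t_1)-N\quad\text{and}\quad m\le m(t_1)+N\quad\text{on }[t_0,t_1].
\]
Then $t_0\ge T_{a-2N}>0$. On this interval the spread is largest at $t_1$. The interval is therefore an $(N,A)$-band, with $\bar M=M(t_1)+N$, $\bar m=m(t_1)-N$, and $A\ge a$.

One of the two displayed inequalities fails at times arbitrarily close to $t_0$ from the left. By symmetry, suppose it is the first. Corollary~\ref{c:growth} gives $M(t_1)-M(t_0)\ge N-C$, so Proposition~\ref{p:band} yields
\[
N-C\le(1+\ep)\frac{\Gamma}{\Lambda}\,\frac{T_a-T_{a-2N}}{\log a}.
\]
Take $N>C$. If $\Lambda=\infty$, this is impossible, so the spread never reaches $a$. Otherwise, sum over $a,a-2N,a-4N,\dots$ down to $\max(2N,A_0)$. As $a\to\infty$, we get
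\[
T\ge T_a\ge(1-o(1))\frac{(N-C)\Lambda}{2N(1+\ep)\Gamma}\,a\log a.
\]
Since $N$ can be arbitrarily large and $\ep$ arbitrarily small, the claim follows.
\end{proof}

\subsection{Construction of Extremal Inputs}

Suppose that each region has a step function $\varsigma_j$ with values $\pm1$, and a locally finite set of resets in $\mathbb{R}$ that is unbounded below. Each reset carries a sign. Only the resets in $(0,T]$ are executed, and we put $U=0$ at nonpositive times.

For small $h'>0$, let $\delta\xi_j=\varsigma_j$, with two exceptions: $\delta\xi_j=0$ on $[0,h')$, and $\delta\xi_j=-\sigma$ on $[t,t+h')$ for each executed reset $t$ of $j$ with sign $\sigma$. Let $\delta\zeta_k=-\sum_iW_{ki}\varsigma_i$ in class (I), and $\delta\zeta=-P^\top\delta\xi$ in class (II). As $h'\downarrow0$, the value of $e_j$ at a reset $t$ of sign $\sigma$ tends to
\[
\sigma/\mu_j+\sum_i(r^\circ_{ji}*\varsigma_i)(t),
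\]
where $\mu_jr^\circ_{ji}$ equals $\sum_kq_{kj}W_{ki}\kappa_k$ in class (I) and $\sum_kq_{kj}p_{ik}\kappa_k$ in class (II). The path $U$ of Lemma~\ref{l:real} depends continuously on these finitely many values. We may therefore use the limiting values when bounding the suprema from below. Since $0\le r^\circ_{ji}\le Cr_{ji}$ and $1/\mu_j+\sum_i\int_0^\infty r^\circ_{ji}=g_j$, they satisfy
\begin{equation}\label{e:loss}
0\le g_j-\sigma e_j(t)\le C\,\Pp\big(Y_0\ge t\ \text{ or }\ \varsigma_{j_1}(t-Y_0)\ne\sigma\ \big|\ j_0=j\big).
\end{equation}

Start the backward chain at an executed reset $t_0$ of $j_0$. Let $t_{l+1}$ be the last reset of $j_{l+1}$ at or before $t_l-Y_l$, and let $\tau=\min\{l:t_l\le0\}$. Iterating (\ref{e:reset}) gives
\begin{equation}\label{e:rep}
U_{j_0}(t_0)=\E\sum_{l<\tau}e_{j_l}(t_l).
\end{equation}
Given the roads traversed, the $Y_l$ are independent exponentials with rates at most $\eta$. Thus $\tau-1$ is stochastically dominated by a Poisson variable with mean $\eta T$. Below we put $h=1/T$.

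\begin{lemma}\label{l:idle}
For $T\ge1$, we have $\Li(T)\ge\Gamma T-C$.
\end{lemma}
\begin{proof}
Reset every region at $T,T-h,T-2h,\dots$, take all signs positive, and start from $t_0=T$. The event $Y_l\ge t_l$ occurs for at most one $l<\tau$. Hence (\ref{e:loss}) and (\ref{e:rep}) give $U_{j_0}(T)\ge\E\sum_{l<\tau}g_{j_l}-C$. Since $\sum_{l<\tau}(Y_l+h)\ge T$ and $h\E\tau\le C$, Lemma~\ref{l:wald} gives the result.
\end{proof}

\begin{lemma}\label{l:low}
Let $\theta$ be a ring layout and let $\ep\in(0,1)$. For large $T$, the resets and signs can be chosen so that, at some time $t^*\le T-J\sqrt T$,
\[
\max_jU_j(t^*)-\min_jU_j(t^*)\ge\frac{2\Gamma-o(1)}{(1+\ep)^2\Phi(\theta)\rho(\theta)}\,\frac{T}{\log T}.
\]
\end{lemma}
\begin{proof}
Constants in this proof may depend on $\theta$ and $\ep$. Take a solution of (\ref{e:LP}) with $\rho=\rho(\theta)$. Choose real representatives $\theta_j$, and define the even integers $c_{ij}=d_{ij}-\theta_j+\theta_i$. With $H=(1+\ep)^2\log T$, let \emph{window} $n\in\mathbb{Z}$ of region $j$ be
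\[
[\alpha_j^n,\beta_j^n]=\big[H(\rho(n+\theta_j)+\alpha_j),\ H(\rho(n+\theta_j)+\beta_j)\big].
\]
For a trip $(i,j)$ and $n_-=n-c_{ij}$, the constraints (\ref{e:LP}) give
\begin{equation}\label{e:win}
\alpha_i^{n_-}\le\alpha_j^n,\qquad \beta_i^{n_-}\le\beta_j^n,\qquad \alpha_i^{n_-}+H\ell_{ij}\le\beta_j^n\le\alpha_i^{n_-+1}.
\end{equation}
In particular, $\beta_i^n\le\alpha_i^{n+1}$. Reset $j$ at $\beta_j^n$ and at those of $\beta_j^n-h,\beta_j^n-2h,\dots$ that exceed $\alpha_j^n$. Give these resets the sign $(-1)^n$, and let $\varsigma_j=(-1)^n$ on $[\alpha_j^n,\alpha_j^{n+1})$.

Start the chain at $t_0=\beta_{j_0}^{n_0}\in(0,T]$, and put $\sigma=(-1)^{n_0}$. Let $n_{l+1}=n_l-c_{j_{l+1}j_l}$, and write $[\alpha_{(l)},\beta_{(l)}]$ for window $n_l$ of $j_l$. Both endpoints are nonincreasing in $l$. Call step $l$ \emph{good} if $t_l-Y_l-h\ge\alpha_{(l+1)}$. If $t_l$ is a reset of window $n_l$ and step $l$ is good, then (\ref{e:win}) shows that $\varsigma_{j_{l+1}}(t_l-Y_l)=\sigma$, that $t_{l+1}$ is a reset of window $n_{l+1}$, and that
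\[
t_{l+1}\ge\min\{\beta_{(l+1)},\ t_l-Y_l-h\}.
\]
Let $B$ be the event that some step $l<\tau$ is not good. Iterating the last inequality up to the first such step shows that, on $B$, there are $l<l'\le\tau$ with
\begin{equation}\label{e:bad}
\sum_{v=l}^{l'-1}(Y_v+h)>\beta_{(l)}-\alpha_{(l')}.
\end{equation}

We claim that $\Pp(B)\le CT^{-\ep}$. A zero-length trip that is not internal moves between different strong components of the graph of zero-length trips. Hence, among any $J$ successive noninternal steps, one has positive length. We can therefore fix an integer $l_0$ such that $\alpha_{(\cdot)}$ decreases by at least $2H\max\ell_{ij}$ along any segment with $l_0$ noninternal steps. Suppose that every segment before $\tau$ with at most $l_0$ noninternal steps satisfies
\begin{equation}\label{e:seg}
\sum_v(Y_v+h)\le H\max_v\ell_{j_{v+1}j_v},
\end{equation}
where $v$ ranges over the segment. By (\ref{e:win}), no such segment satisfies (\ref{e:bad}). A longer segment splits into $a\ge1$ pieces with exactly $l_0$ noninternal steps and one remainder with fewer. Its sum is at most $(a+1)H\max\ell_{ij}\le\alpha_{(l)}-\alpha_{(l')}$, so it does not satisfy (\ref{e:bad}) either. Thus $B$ requires a failure of (\ref{e:seg}).

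For each trip, the number
\[
a_{ji}=\int_0^\infty\exp\Big(\frac{v+h}{(1+\ep)\ell_{ij}}\Big)r_{ji}(v)\,dv
\]
is bounded as $T\to\infty$. On a cluster, the matrix $(\int_0^\infty e^{\gamma v}r_{ji}(v)\,dv)$ is diagonally similar to the transpose of (\ref{e:gamma}). So, for large $T$, the restriction of $(a_{ji})$ to internal trips has spectral radius bounded away from one from below. The sum of the products of the $a_{ji}$ over all paths with at most $l_0$ noninternal steps is therefore bounded. Let $\Sigma_l$ be the sum of $(Y_v+h)/((1+\ep)\ell_{j_{v+1}j_v})$ from step $l$ until just before the $(l_0+1)$st noninternal step from $l$ onward. Then $\E[e^{\Sigma_l}\mid\text{past}]\le C$. A failure of (\ref{e:seg}) on a segment starting at $l$ forces $\Sigma_l>(1+\ep)\log T$. Hence $\Pp(B)\le CT^{-1-\ep}\E\tau\le CT^{-\ep}$, as claimed.

As long as all earlier steps are good, the event in (\ref{e:loss}) implies that the current step is the last one or the first that is not good. These terms contribute at most $C$ to the expected total loss. The remaining terms contribute at most $C\E[\tau\mathbf 1_B]\le CT^{1-\ep/2}$, by the Cauchy--Schwarz inequality. Off $B$, we have $\alpha_{(\tau)}\le0$, and so $\sum_{l<\tau}d_{j_{l+1}j_l}\ge t_0/(\rho H)-C$. By (\ref{e:rep}) and Lemma~\ref{l:wald},
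\begin{equation}\label{e:peak}
(-1)^nU_j(\beta_j^n)\ge\frac{\Gamma\beta_j^n}{\Phi(\theta)\rho H}-CT^{1-\ep/2}\qquad\text{whenever }\beta_j^n\in(0,T].
\end{equation}

Finally, (\ref{e:win}) gives $\beta_j^n\in[\beta_i^{n_-},\alpha_i^{n_-+1}]$. Following a cycle of positive length backward, we see that the intervals $[\beta_i^n,\alpha_i^{n+1}]$ with $n$ even cover $\mathbb{R}$. So do those with $n$ odd. Choose $t^*\in[T-J\sqrt T-1,T-J\sqrt T]$ that is not an endpoint of a window. At $t^*$, one region holds the final value of an even window and another holds that of an odd window. Both windows ended no earlier than $t^*-\rho H$. Apply (\ref{e:peak}) to each.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Part (a) follows from Corollary~\ref{c:growth} and Lemma~\ref{l:idle}. By (\ref{e:diff}),
\begin{equation}\label{e:conv}
|x_j-\tilde x_j|\le\mu_j(M-m)+C,\qquad |y_k-\tilde y_k|\le\nu_k(M-m)+C.
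\end{equation}
Lemma~\ref{l:up} therefore gives all the remaining upper bounds. Lemma~\ref{l:low}, with $\ep$ small and $\Phi(\theta)\rho(\theta)$ close to $\Lambda$, gives the matching lower bound on $\Lg$.

For $\Lq$, delete all resets after $t^*$ in Lemma~\ref{l:low}. Since $|U|\le CT$ and $T-t^*\ge\sqrt T$, equation (\ref{e:diff}) gives
\[
x_j(T)-\tilde x_j(T)=\mu_j\big(U(t^*)-RU(t^*)\big)_j+O(1).
\]
Only constant vectors are fixed by $R$, so $\max_j|(v-Rv)_j|\ge(\max_jv_j-\min_jv_j)/C$ for every $v\in\mathbb{R}^J$. This gives the lower bound on $\Lq$. The last assertion is Lemma~\ref{l:cont}.
\end{proof}

\appendix
\section*{Appendix}

\section{Proof of Proposition~\ref{p:band}}\label{a:band}

We show that the regions pass between the top and the bottom of a band in a fixed order, apart from boundedly many changes. Each such order gives a ring layout. Its flux limits the rise of $M$ per passage, and (\ref{e:LP}) limits the rate of passages.

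We argue along a sequence of $(N,A)$-bands $I=[t_0,t_1]$ with $N$ fixed and $A\to\infty$, passing to subsequences when needed. A \emph{level} is a fixed rational number in $(0,1)$. Statements involving levels are asserted for all sufficiently large $A$. Constants $C$ depend on neither $N$ nor the levels. Put $\omega=\sqrt{\log A}$.

\subsection{Extreme regions}

Define the \emph{deficits} $\Delta_a^+=\bar M-Z_a$ and $\Delta_a^-=Z_a-\bar m$. On $I$, they are nonnegative and sum to $A$, and $\min_a\Delta_a^\sigma\le2N$ for each sign $\sigma$. For $s\le t$ in $I$,
\begin{equation}\label{e:A}
\Delta_k^\sigma(t)=e^{-\eta_k(t-s)}\Delta_k^\sigma(s)+\int_s^t\kappa_k(t-v)\sum_iW_{ki}\Delta_i^\sigma(v)\,dv.
\end{equation}
Consequently, with $j$ ranging over regions and $a$ over nodes,
\begin{equation}\label{e:seed}
\big(1-e^{-\eta_{\min}(t-s)}\big)\inf_{[s,t]}\min_j\Delta_j^\sigma\le\min_a\Delta_a^\sigma(t)\le2N.
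\end{equation}
At a $\sigma$-record $t\in I$ of $j$, Lemma~\ref{l:rec} gives
\begin{equation}\label{e:B}
\Delta_j^\sigma(t)+g_j\ge\sum_kW_{jk}\Delta_k^\sigma(t)\ge\sum_i\int_{t_0}^tr_{ji}(t-v)\Delta_i^\sigma(v)\,dv.
\end{equation}
Say that $j$ is \emph{$(\sigma,b)$-extreme} at $t$ if $\Delta_j^\sigma(t)\le A^b$. A \emph{$(\sigma,b)$-record} is a $\sigma$-record at which this holds. We have three facts.
\begin{itemize}
\item[(E1)] A $(\sigma,b)$-record and a later $(-\sigma,b')$-record of the same region are at least $(1-b')\eta^{-1}\log A-C>3\omega$ apart.
\item[(E2)] Let $t\ge t_0+\omega$ be a $(\sigma,b)$-record of $j$, let $(i,j)$ be a trip, and let $b'>b$. Then $i$ is $(\sigma,b')$-extreme somewhere in each unit subinterval of $[t-\omega,t]$.
\item[(E3)] For each $\sigma$ and $b$, every unit subinterval of $I$ contains a time at which some region is $(\sigma,b)$-extreme.
\end{itemize}
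For (E1), take a road with $W_{jk}>0$. By (\ref{e:B}), its deficit $\Delta_k^{-\sigma}$ is at least $A/2$ at the first record and at most $CA^{b'}$ at the second. Now use (\ref{e:A}). If (E2) failed, the right side of (\ref{e:B}) would be at least $e^{-\eta\omega}A^{b'}/C>A^b+g_j$. Fact (E3) follows from (\ref{e:seed}).

\subsection{Counting alternations}

For a closed interval $I'\subseteq I$, let $\cN_j(b;I')$ be the largest number of increasing times in $I'$ at which $j$ is extreme at level $b$ with alternating signs. The maximum is attained by the \emph{greedy times}, each chosen as early as possible. All greedy times after the first are records. By (E1), fact (E2) applies to all but the first two, and it produces alternating times in $I'$ for the upstream region. Iterating along a path of trips gives
\begin{equation}\label{e:C1}
\cN_i(b';I')\ge\cN_j(b;I')-2J\qquad\text{for all }i,j\text{ and }b'>b.
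\end{equation}
The same proof works when the two signs have different levels, provided that both are increased.

We next claim that, for all regions $i,j$, all levels $b,b'$, and all $I'=[s,t]\subseteq I$,
\begin{equation}\label{e:C2}
\max\{M(t)-M(s),\ \cN_j(b;I')\}\le C\big(1+\cN_i(b';I')\big).
\end{equation}
Call a closed interval of length at least one a \emph{$(\sigma,b)$-sweep} if every region is $(\sigma,b)$-extreme somewhere in it. Put $C_1=2J(J+1)$, and suppose that an interval contains $C_1$ disjoint $(\sigma,b)$-sweeps. By (E3), one region is also $(-\sigma,b'/2)$-extreme in $2J+2$ of them, so it alternates at least $2J+2$ times. By the two-level form of (\ref{e:C1}), the whole interval is a $(-\sigma,b')$-sweep. Applying this twice, an interval with $C_1^2$ disjoint $(\sigma,b)$-sweeps is a sweep of both signs at level $b'$. Hence, for any level $b''$, the interval $I'$ contains fewer than $C_1^2(1+\cN_i(b';I'))$ disjoint $(+,b'')$-sweeps.

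By (\ref{e:C1}) and (E1), any $2J+2$ consecutive greedy times of $j$ at level $b$ span a $(+,(1+b)/2)$-sweep. By Corollary~\ref{c:growth}, any interval over which $M$ rises by a sufficiently large constant is a $(+,1/2)$-sweep. That corollary also bounds the upward jumps of $M$, so successive passage times give at least $(M(t)-M(s))/C-1$ disjoint intervals of this kind. This proves (\ref{e:C2}).

\subsection{Phases and blocks}

Let $I'$ be an initial subinterval of $I$ for which $\cN_1(1/2;I')$ stays bounded along the sequence. By (\ref{e:C2}) and a diagonal argument, we may assume that each $\cN_j(b;I')$ is eventually constant. The limits are nondecreasing in $b$ and bounded uniformly in $b$. So there is a level $b_0\ge1/2$ from which they no longer change. Fix a level $b_1>b_0$, which may be arbitrarily close to one.

The greedy times of $j$ at level $b_1$ begin successive intervals, which we call the \emph{phases} of $j$. Number them consecutively, starting from $0$ or $1$, so that phase $n$ has sign $(-1)^n$. Let $s_j^n$ be the start of phase $n$, and write $s^n=s_1^n$. The following properties hold.
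\begin{itemize}
\item Region $j$ is $(\sigma,b_1)$-extreme only in its phases of sign $\sigma$.
\item It is extreme at level $b_0$ somewhere in every phase, since the two counts agree.
\item Every phase except the first and the last is longer than $3\omega$, by (E1).
\item The numbers of phases of any two regions differ by at most $2J$, by (\ref{e:C1}).
\end{itemize}
For $b\le b_1$, let $t_j^n(b)$ be the first time in phase $n$ at which $j$ is extreme at level $b$, if there is one. For $n\ge3$, it is a record and exceeds $t_0+\omega$.

Let $(i,j)$ be a trip, and let $t$ be a $(\sigma,b)$-record in phase $n\ge3$ of $j$, where $b<b_1$. By (E2), every unit subinterval of $[t-\omega,t]$ meets a phase of $i$ of sign $\sigma$. Two different such phases are more than $3\omega$ apart. So a single one contains $[t-\omega+1,t-1]$. Let $\pi_{ij}(n)$ be its index when $t=t_j^n(b_0)$.

The function $\pi_{ij}$ is nondecreasing and preserves parity, so it is strictly increasing. Thus $n-\pi_{ij}(n)$ is even and nonincreasing. Its values at the two ends of its range show that it lies in $[-2J-1,3]$. The indices $n\ge3$ common to all regions therefore split into at most $C$ integer intervals, called \emph{blocks}, on each of which
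\[
c_{ij}=n-\pi_{ij}(n)
\]
is constant for every trip. Passing to a subsequence, the blocks and their $c_{ij}$ do not depend on $A$. Also $s_i^{\pi_{ij}(n)}<s_j^{n+1}$. By irreducibility, for indices at least $C$ from the ends of the common range,
\begin{equation}\label{e:sync}
s_i^{n-C}\le s_j^n\qquad\text{for all regions }i,j.
\end{equation}

Fix a block $[n',n'']$. An index is \emph{interior} if its distance from both ends exceeds a sufficiently large network constant, which we may enlarge finitely many times. The block is \emph{long} if $n''-n'$ exceeds a correspondingly large network constant. In the next three subsections, the block is long and phase indices are interior.

For a trip $(i,j)$, write $n_-=n-c_{ij}$. Any record $t$ as above lies between $t_j^{n-1}(b_0)$ and $t_j^{n+1}(b_0)$. Monotonicity and parity therefore give
\begin{equation}\label{e:parent}
[t-\omega+1,t-1]\subseteq\text{phase }n_-\text{ of }i.
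\end{equation}
Suppose that $b<b'\le b_1$ and $t_j^n(b)$ exists. By (E2) and (\ref{e:parent}), $t_i^{n_-}(b')$ exists and precedes it. During the unit of time before $t_i^{n_-}(b')$, the relevant deficit of $i$ exceeds $A^{b'}$. Inserting this in (\ref{e:B}), and using (\ref{e:parent}) for the upper bound, we obtain
\begin{equation}\label{e:time}
t_i^{n_-}(b')+\frac{b'-b}{\eta_k}\log A-C\ \le\ t_j^n(b)\ \le\ s_i^{n_-+1}+1
\end{equation}
for every road $k$ used by the trip.

\subsection{A long block yields a ring layout}\label{a:layout}

Form a weighted graph on $[J]$. For each trip $(i,j)$, include a \emph{forward} arc $i\to j$ of weight $c_{ij}$ and a \emph{backward} arc $j\to i$ of weight $1-c_{ij}$. We claim that a closed walk with at most $2J$ arcs has weight $w\ge0$, and that $w>0$ if it uses both kinds of arc.

Follow the walk from phase $n$ of its initial region $i$. At each step, add the arc's weight to the phase index and consider the first extreme time in the new phase, using strictly decreasing levels in $(b_0,b_1)$. By (\ref{e:time}), a forward arc advances this time by more than $\omega$. After a backward arc, even the start of the new phase is at most one unit earlier than the previous time. If all arcs are forward, a time in phase $n+w$ follows a time in phase $n$, so $w\ge0$. Otherwise, rotate the walk to end with a backward arc. Then
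\[
s_i^{n+w}\ge s_i^n+\omega\cdot(\text{number of forward arcs})-2J.
\]
Since successive starts are more than $3\omega$ apart, the claim follows.

There are thus no negative cycles. Let $\operatorname{dist}$ denote the least weight of a path, and put
\[
\theta_j=-\frac1J\sum_{l\in[J]}\operatorname{dist}(l,j),\qquad d_{ij}=c_{ij}+\theta_j-\theta_i .
\]
We have $|\theta_j|\le C$. For an arc $a\to a'$ of weight $w$, the reduced weight $w+\theta_{a'}-\theta_a$ is the average of the nonnegative numbers $w+\operatorname{dist}(l,a)-\operatorname{dist}(l,a')$. It vanishes exactly when the arc lies on a simple cycle of weight zero; for necessity, take $l=a'$.

The reduced weights of the two arcs of a trip are $d_{ij}$ and $1-d_{ij}$. So $0\le d_{ij}\le1$, and since $c_{ij}$ is even, $d_{ij}$ is the length of the trip under $\theta$ modulo $2$. If a region were an endpoint of trips of lengths $0$ and $1$, it would lie on a zero-weight cycle with a forward arc and on one with a backward arc. Joining the two would contradict the claim. Note also that the zero-length trips are exactly those on forward cycles of weight zero.

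It remains to show that $\theta$ is nonconstant modulo $2$. Let $S$ be a cluster, where for the moment we allow $S=[J]$. Given phase $n$ of $j\in S$, put $n(i)=n+\theta_j-\theta_i$ for $i\in S$. These integers have the parity of $n$. Apply (\ref{e:time}) along a nonempty zero-length path, with levels decreasing from $b_1$ to $b_0$. This gives
\begin{equation}\label{e:overlap}
s_i^{n(i)}+\omega\le t_{i'}^{n(i')}(b_0)<s_{i'}^{n(i')+1}\qquad(i,i'\in S).
\end{equation}
So the phases $n(i)$ share an interval of length $\omega$. If $S=[J]$, this contradicts (E3) for the opposite sign. Hence $\theta$ is a ring layout.

We also need a timing bound for a cluster $S$. If $j\in S$, $b<b'\le b_1$, and the times below exist, then
\begin{equation}\label{e:cluster}
t_j^n(b)\ge\min_{i\in S}t_i^{n(i)}(b')+\frac{b'-b}{\gamma_S}\log A-C.
\end{equation}
To prove it, take $n$ even, and let $t_*$ be one less than the minimum. By (\ref{e:overlap}) for $n-1$, we have $\Delta_i^+>A^{b'}$ on $[t_*-1,t_*]$ for every $i\in S$. By (\ref{e:A}), $\Delta_a^+(t_*)\ge A^{b'}/C$ for all $a\in S\cup K_S$.

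Let $(\varphi_i)_{i\in S}$ be a positive fixed vector of $(\int_0^\infty e^{\gamma_Sv}r_{ji}(v)\,dv)_{j,i\in S}$. Extend it by $\varphi_k=\eta_k(\eta_k-\gamma_S)^{-1}\sum_{i\in S}W_{ki}\varphi_i$ on $K_S$, and by zero elsewhere. Then $W\varphi=\varphi$ on $S$, and $\eta_k(\varphi-W\varphi)_k=\gamma_S\varphi_k$ on $K_S$. Lemma~\ref{l:comp} applies from time $t_*$ to the set $S\cup K_S$, with
\[
\bar Z(t)=\bar M-C^{-1}A^{b'}e^{-\gamma_S(t-t_*)}\varphi+\chi^{S\cup K_S}.
\]
Evaluating at $t=t_j^n(b)$ gives (\ref{e:cluster}). Odd $n$ is symmetric.

\subsection{The rise of $M$ over a long block}

Let $\delta_j^n\le A^{b_0}$ be the infimum of $\Delta_j^\sigma$ over phase $n$, where $\sigma=(-1)^n$. The first time $t$ in the phase at which the deficit is at most $\delta_j^n+1/A$ is a record, and (\ref{e:parent}) applies to it. Thus, for a trip $(i,j)$, the interval $[t-\omega+1,t]$ is covered by phases $n_-$ and $n_-+1$ of $i$. In both of them $\Delta_i^\sigma\ge\delta_i^{n_-}$. By (\ref{e:B}),
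\begin{equation}\label{e:R}
\delta_j^n+g_j+1/A\ge(1-o(1))\sum_iR_{ji}\,\delta_i^{n-c_{ij}}.
\end{equation}
The truncations $\hat\delta=\min(\delta,2N)$ therefore satisfy $\hat\delta_j^n+g_j+o(1)\ge\sum_iR_{ji}\hat\delta_i^{n-c_{ij}}$.

Let $C_2$ be a large integer constant, and apply (\ref{e:seed}) to the interval of length $\omega$ ending at $s^{n''-C_2}$. By (\ref{e:sync}), for each sign $\sigma$ there is an interior phase $n_0\ge n''-C$ of that sign, in some region $j_0$, with
\begin{equation}\label{e:start}
\delta_{j_0}^{n_0}\le\min_a\Delta_a^\sigma(s^{n''-C_2})+1\le2N+1.
\end{equation}
For $\sigma=+$, (\ref{e:C2}) then gives $\delta_{j_0}^{n_0}\le\bar M-M(s^{n''})+C$.

Run the backward chain from this positive phase, with $n_{l+1}=n_l-c_{j_{l+1}j_l}$. At step $l$, the quantity $n_l+\theta_{j_l}$ decreases by $d_{j_{l+1}j_l}\in[0,1]$. Let $\tau$ be the first time it is at most $n'+C_2$. The mean of $\tau$ is finite and does not depend on $A$. By (\ref{e:sync}), the final phase lies in $[s^{n'},s^{n'+C}]$. So (\ref{e:C2}) gives $\hat\delta_{j_\tau}^{n_\tau}\ge\bar M-M(s^{n'})-C$. Iterating the inequality for $\hat\delta$ yields
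\[
\hat\delta_{j_0}^{n_0}\ge\E\hat\delta_{j_\tau}^{n_\tau}-\E\sum_{l<\tau}g_{j_l}-o(1).
\]
By Lemma~\ref{l:wald}, we conclude that
\begin{equation}\label{e:rise}
M(s^{n''})-M(s^{n'})\le\Gamma\,\frac{n''-n'}{\Phi(\theta)}+C.
\end{equation}

\subsection{The duration of a long block}

Assume here that $t_1-t_0=O(\log A)$. Some phases may never come close to the edge of the band, so we first select phases that do.

Let $G$ be the greatest common divisor of the weights of the forward cycles. It is positive, even, and at most $C$. Let $z_j$ be the weight of a fixed simple forward path from region $1$ to $j$. Then $z_j$ is even and $c_{ij}\equiv z_j-z_i\pmod G$. Define the \emph{residue} of phase $n$ of $j$ as $n-z_j$ modulo $G$.

Every integer at least $C$ that is congruent to $z_j-z_i$ modulo $G$ is the weight of a forward walk from $i$ to $j$. So the backward chain, started from either phase in (\ref{e:start}), can reach every interior phase of the same residue with index at most $n_0-C$. It stays inside the block on the way, because $n_l+\theta_{j_l}$ is monotone. By (\ref{e:R}), $\delta$ stays bounded as $A\to\infty$ on all these phases. We have thus found one even residue $a^+$ and one odd residue $a^-$ whose interior phases reach every level. Choose representatives with $0\le a^+<G$ and $a^+<a^-<a^++G$.

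Keep only these phases. In region $j$, renumber phase $z_j+a^++Gl$ as $2l$, and phase $z_j+a^-+Gl$ as $2l+1$. Then (\ref{e:time}) remains true with the even shifts
\[
c'_{ij}=2(c_{ij}-z_j+z_i)/G,
\]
because its upper bound can only increase. The closed-walk argument of Section~\ref{a:layout}, applied to $c'$, gives a map $\theta'$ satisfying (i) and (ii) of Definition~\ref{d:ring}. The weights of forward cycles have been multiplied by $2/G$, so $\theta'$ has the same zero-length trips as $\theta$. It is therefore a ring layout, with the same clusters and the same $\ell_{ij}$. Since $\sum_{i,j}\lambda_{ij}(v_j-v_i)=0$ for every vector $v$,
\[
\Phi(\theta')=\sum_{i,j}\lambda_{ij}c'_{ij}=2\Phi(\theta)/G.
\]

Use the new numbering, with $n_-=n-c'_{ij}$. Along a subsequence, $(t_j^n(b)-t_0)/\log A$ converges for every kept phase and every level $b\le b_1$. The limit is monotone in $b$. Let $\alpha_j^n$ and $\beta_j^n$ be its limits as $b\uparrow b_1$ and as $b\downarrow0$. From (\ref{e:time}) and (\ref{e:cluster}),
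\begin{equation}\label{e:limit}
\alpha_j^n\le\beta_j^n,\qquad\alpha_i^{n_-}\le\alpha_j^n,\qquad\beta_i^{n_-}\le\beta_j^n,\qquad\alpha_i^{n_-}+b_1\ell_{ij}\le\beta_j^n\le\alpha_i^{n_-+1}.
\end{equation}
For internal trips, we used the second inequality to see that the phases appearing in (\ref{e:cluster}) all have the same $\alpha$.

Each constraint in (\ref{e:LP}) for $\theta'$ has the form $v'\ge v+\ell-\rho w$, where $v,v'$ are among the $2J$ unknowns and $\ell,w\ge0$. Regard it as an arc $v\to v'$ with time $\ell$ and weight $w$. Such a system is solvable exactly when, on every simple cycle, the time is at most $\rho$ times the weight. Hence some simple cycle has weight $w\in(0,2J]$ and time $\rho(\theta')w$.

Follow this cycle repeatedly through the corresponding inequalities in (\ref{e:limit}). Each circuit raises the phase index by $w$ and advances time by at least $b_1\rho(\theta')w$. At least $2(n''-n')/G-C$ consecutive new indices are available, and their phases lie in the original interval $[s^{n'},s^{n''}]$ by (\ref{e:sync}). Since $\rho(\theta')\ge\Lambda/\Phi(\theta')=\Lambda G/(2\Phi(\theta))$, we obtain, for large $A$,
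\begin{equation}\label{e:dur}
\frac{n''-n'}{\Phi(\theta)}\le\frac{s^{n''}-s^{n'}}{b_1\Lambda\log A}+C.
\end{equation}

\subsection{Completion of the proof}

Let $C_*$ be a large network constant, and suppose that the proposition fails for some $N$ and $\ep$. Take a sequence of violating bands with $A\to\infty$.

Suppose first that there is no ring layout. By (\ref{e:C2}), $\cN_1(1/2;I)\ge n_*$, where $n_*=\lfloor C_*/C\rfloor-1$. End $I'$ at the $n_*$th greedy time of region $1$ at level $1/2$. Every region then has at least $n_*-2J$ phases, and there are at most $C$ blocks. If $C_*$ is large enough, one block is long. Section~\ref{a:layout} produces a ring layout, which is a contradiction.

Now suppose that $\Lambda<\infty$. Since $M(t_1)-M(t_0)\le2N$, the violating bands have length $O(\log A)$. By (E1), we may take $I'=I$. Choose $b_1>1/(1+\ep)$. Outside the intervals $[s^{n'},s^{n''}]$ of the long blocks, $I$ consists of at most $C$ intervals, each meeting at most $C$ phases of region $1$. By (\ref{e:C2}), $M$ rises by at most $C$ over them. Adding (\ref{e:rise}) over the long blocks and using (\ref{e:dur}) gives
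\[
M(t_1)-M(t_0)\le C+\frac{\Gamma}{b_1\Lambda}\,\frac{t_1-t_0}{\log A}.
\]
This is a contradiction when $C_*>C$.\hfill$\square$

\section{Proof of Corollary~\ref{c:ex}}

\emph{Part (a).} All $\mu_j$ equal a common value $\bar\mu$, and $\Gamma=2J$ in both classes. Every ring layout has $\Phi\ge2\bar\mu$ and $\rho\ge1/\eta_{\min}$. Both bounds are attained by $d_{j,j+1}=2/J$, $\alpha_j=0$, and $\beta_j=(1-2/J)/\eta_{\min}$. Hence $\Lambda=2\bar\mu/\eta_{\min}$, and the upper bound follows from Lemma~\ref{l:up} and (\ref{e:conv}).

For the lower bound, let $i$ and $j$ attain the maximum and the minimum in Lemma~\ref{l:low}. Delete all resets after $t^*$. Instead, reset the regions strictly between $i$ and $j$ once each, in cyclic order, at times $t^*+\sqrt T,t^*+2\sqrt T,\dots$. Each takes the value $U_i(t^*)+O(1)$. Thus $|x_j(T)-\tilde x_j(T)|=\bar\mu(U_i(t^*)-U_j(t^*))+O(1)$. Now let $\ep\downarrow0$.

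\medskip
\emph{Part (b).} In a ring layout, a trip and its reverse both have length $0$ or both have length $1$. By Definition~\ref{d:ring}(ii) and connectivity, all trips have the same length. That length is $1$ because the layout is nonconstant. Such a layout exists exactly when the graph is bipartite. If $K=1$, every ordered pair, including every loop, is a trip.

\medskip
\emph{Part (c).} Every strongly connected directed graph is the routing graph of a network satisfying Assumption~\ref{as}, constructible in polynomial time. Use one road of rate one per arc, route uniformly, and let $\mu$ be the stationary distribution. So it suffices to show that the existence of a ring layout is NP-hard.

We reduce from Non-Betweenness. An instance is a finite set with triples $(a,b,c)$ of distinct elements, and one asks for a linear order in which no $b$ lies between its $a$ and $c$. This problem is NP-complete \cite{GM}; indeed, Betweenness is NP-complete \cite{Op}, and each of its constraints is the conjunction of two such constraints.

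Take vertices $o,o'$, two vertices $v,v'$ for each element, and one vertex $z$ for each triple. Include the arcs
\[
o\leftrightarrow o',\qquad v\leftrightarrow v',\qquad o\to v\to o'\to v'\to o,
\]
and, for each triple, the arcs $b\to z$, $z\to a$, $z\to c$, and $z\to b'$. The graph is strongly connected.

Given a valid order, put $\theta_o=0$ and $\theta_{o'}=1$. Place the elements in order at distinct points of $(0,1)$, and put $\theta_{v'}=\theta_v+1$. For small $\ep$, put $\theta_z=\theta_b+\ep$ if $b$ is the smallest element of its triple, and $\theta_z=\theta_b+1-\ep$ if it is the largest. All lengths lie in $(0,1]$, so this is a ring layout.

Conversely, take a ring layout with $\theta_o=0$. Then $\theta_{o'}$ is $0$ or $1$. If it is $0$, neither $o$ nor $o'$ meets a trip of length $1$. This forces every $v$ and $v'$ to be at $0$. The path $b\to z\to a$ then forces every $z$ to be at $0$ in the same way, and the layout is constant. So $\theta_{o'}=1$, and neither $o$ nor $o'$ meets a trip of length $0$. It follows that $\theta_v\in(0,1)$ and $\theta_{v'}\in(1,2)$. Hence $\theta_{v'}=\theta_v+1$, and these vertices meet no trip of length $0$ either.

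For each triple, the half circle $(\theta_z,\theta_z+1]$ therefore contains $a$, $c$, and $b'$, so it does not contain $b$. Its intersection with $(0,1)$ is an interval. Thus $\theta_b$ lies outside the closed interval between $\theta_a$ and $\theta_c$. Ordering the elements by $\theta$, with ties broken arbitrarily, gives a valid order.\hfill$\square$

\section{Miscellaneous Proofs}\label{a:misc}

\begin{proof}[Proof of Lemma~\ref{l:cont}]
Fix $T$; constants here may depend on $T$ and the inputs. The mapping is Lipschitz on $[0,T]$, by Corollary~\ref{c:growth} and (\ref{e:diff}). Sampling both inputs on a suitable common partition approximates an admissible pair uniformly by an admissible pair of step functions. So it suffices to treat step inputs.

At each jump time $s$, interpolate both inputs linearly over $[s-\ep,s]$. This preserves admissibility. Consider one of the inputs, and let $F_j=\sum_kq_{kj}\eta_k\int_0^\cdot y_k$ be computed from its original output. We have $\mu_ju_j(t)=\sup_{v\le t}(-\xi_j(v)-F_j(v))^+$. Since $F_j$ is Lipschitz, replacing $\xi_j$ by its interpolation changes this supremum by a bounded amount, and by $O(\ep)$ when $t$ is outside the open interpolation intervals. By (\ref{e:y}), the new output $y^\ep$ satisfies
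\[
|y^\ep(t)-y(t)|\le a_\ep(t)+C\int_0^t|y^\ep-y|\,dv,
\]
where $a_\ep$ is bounded, and is $O(\ep)$ outside those intervals. Gronwall's inequality gives $\int_0^T|y^\ep-y|=O(\ep)$. Each fixed $t$ eventually lies outside the intervals, so all the outputs converge at $t$. The suprema are therefore unchanged.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:diff}]
The proofs of the upper bounds use only the difference of the two inputs. By homogeneity, they apply pathwise to $Q^z-Q^{\tilde z}$. For the lower bound, take a continuous piecewise linear pair in class (II), and put $z=-a\xi$ and $\tilde z=-a\tilde\xi$. By homogeneity and the Lipschitz bound for class (I),
\[
\|a^{-1}\E Q^z-x\|_T\le C(1+T)\,a^{-1}\E\|(\xi^*,\zeta^*)\|_T,
\]
and likewise for $\tilde z$. Letting $a\to\infty$ shows that the supremum in the corollary is at least $\Lq(T)$ for class (II).
\end{proof}

\end{document}
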